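\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\title{The exact minimax bias of instance ranking with normal regressors under convex contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
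\maketitle

\begin{abstract}
Outliers can make a ranking estimator invert the true ordering. We ask how well any estimator can protect the ordering at a given contamination level. We consider standard normal regressors and responses that follow a linear model with coefficient $\beta$ after an unknown increasing transformation. The errors have median zero and tails bounded by a given symmetric unimodal law, and a given fraction $\eps$ of arbitrary outliers is mixed into the data. There is an explicit number $\sigma_\eps$ such that, in every dimension $p\ge2$, the minimax fraction of misranked pairs is exactly $\pi^{-1}\arcsin(\sigma_\eps/\|\beta\|)$ for $\|\beta\|>\sigma_\eps$. For weaker signals, no estimator can prevent a breakdown. One estimator, which uses only the ordering of the responses, attains the bound for all such $\beta$. Knowing the transformation and $\|\beta\|$ would not help. For normal errors, the optimal order-inversal breakdown point under this contamination is $\tau/(1+\tau)$, where $\tau$ is Kendall's correlation of score and response. For every fixed tolerance, the bound is reached from $O(p)$ instances, and in polynomial time from polynomially many. We also determine the minimax bias of $d$-partite ranking with known thresholds, error law and signal strength, and of location estimation at spherical unimodal densities.
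\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Minimax bias; Breakdown point; Instance ranking problems; Transformation models}

\section{Introduction}

Rankings are often learned from data of which some part has nothing to do with the population of interest. Robust statistics describes this situation by a neighborhood of the ideal distribution, classically the convex contamination neighborhood of \citet{huber64}, and judges an estimator by its largest error on that neighborhood. This maximum bias grows with the contamination level. The level at which the estimate becomes useless is the breakdown point (BDP; \citealp{hampel71,donoho83}).

The smallest possible maximum bias is known exactly in only a few problems. \citet{huber64} proved that the median attains it for symmetric unimodal location models on the line. His lower bound makes two parameter values indistinguishable, and \citet{he93} extended it to general parametric models. In higher dimensions, the upper bounds that we are aware of lose a factor. It is $2$ for minimum distance and projection estimators \citep{donoho88,maronna93,adrover02}, and $\sqrt2$ for a normal mean at small contamination levels \citep{dkklms18}. \citet{martin89} solve the regression problem within restricted classes of estimators. For classifiers and single-index models, there are the angular BDP of \citet{zhao18} and efficient algorithms with error bounds \citep{dks18,klivans25,das26}, but these works do not identify the minimax bias of the model studied here. When the parameter is a direction, losing a factor has a qualitative effect, because it changes the level at which the error reaches a right angle.

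Instance ranking is a problem of this kind. One learns a scoring function whose ordering of the instances should agree with that of their responses \citep{han87,clem08}, so only the direction of a linear score matters and the scale of the responses has no meaning. \citet{werner21} introduced the order-inversal breakdown point (OIBDP) for this setting and bounded it from above for minimizers of pairwise losses on noise-free data. That work suspects a ``noise gap'' when the signal is weak, gives no guarantee for noisy data, and leaves open both the construction of a robust ranking method and the merits of plugging in a robust regression estimator. The question behind all of these is how robust a ranking can be, and whether discarding the scale of the responses costs any robustness.

We answer this question for linear transformation models with standard normal regressors, a given bound on the error tails and a given level of convex contamination. There are three main results. \textbf{i)} We compute the minimax bias for every dimension $p\ge2$, every signal strength and every contamination level below breakdown, and hence also the optimal OIBDP. \textbf{ii)} We show that one estimator attains this bias for all transformations and all signal strengths, so the ordering of the responses is as useful as their values. \textbf{iii)} We reach the bound up to any fixed tolerance from a sample of size linear in $p$, and by a polynomial-time algorithm from a sample of polynomial size. The proof tests all models that are compatible with the data at once. A reflection argument for Brownian motion shows that many models surrounding a direction are never easier to confuse than two opposite ones, even if each has its own transformation.

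Sec.~\ref{prelim} fixes the model. Sec.~\ref{outsec} gives the least favorable outliers, and Sec.~\ref{contsec} contains the matching upper bound and its sample versions. Sec.~\ref{dsec} treats discrete responses. In Sec.~\ref{discsec}, we compare the optimum with existing approaches and state the limits of our results. Sec.~\ref{locsec} carries the idea over to multivariate location. The polynomial-time algorithm is analyzed in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Ranking problems}

An instance is a pair $(X,Y)$ of a row vector $X\in\R^p$ and a response $Y\in\R$. A coefficient $b\ne0$ ranks instances by the score $Xb$. Throughout, $Z$ denotes a standard normal variable and $\|\cdot\|$ the Euclidean norm.

\begin{ass}\label{Fass}
A distribution function $F$ is given. It has a symmetric density $f$ which is non-increasing on $[0,\infty)$.
\end{ass}

\begin{Def}[Ideal model]\label{model}
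For $\beta\in\R^p$, let $\cP(\beta)$ be the set of all distributions $P$ of $(X,Y)$ with $X\sim N(0,I_p)$ for which there is an increasing bijection $h:\R\to\R$ such that the error $e=h(Y)-X\beta$ satisfies
\begin{equation}\label{envelope}
P(e>t\mid X)\le1-F(t),\qquad P(e\le-t\mid X)\le1-F(t)\qquad\text{for all }t>0
\end{equation}
almost surely. We write $P_\beta$ for the member in which $Y=X\beta+e$ with $e\sim F$ independent of $X$.
\end{Def}

The errors may thus be asymmetric and heteroscedastic. Their scale need not be known because it can be absorbed into $h$ and $\beta$, which makes $\|\beta\|$ a signal to noise ratio. If $X'$ is an independent copy of $X$, rotation invariance gives
\[
P\big((X-X')b\cdot(X-X')\beta<0\big)=\angle(b,\beta)/\pi .
\]
Up to the factor $\pi$, the angle is therefore the fraction of new pairs that $b$ orders differently from $\beta$.

\subsection{Quantitative robustness}

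The convex contamination neighborhood $U_\eps(P)$ consists of all $Q=(1-\eps)P+\eps H$, where $H$ is any distribution of $(X,Y)$. Both $X$- and $Y$-outliers are allowed. A distribution $Q$ belongs to $U_\eps(P)$ if and only if $(1-\eps)P\le Q$. A \textbf{ranking functional} $T$ is any map from distributions on $\R^p\times\R$ to non-zero coefficients.

\begin{Def}
Let $s>0$. The \textbf{maximum bias} of $T$ at signal strength $s$ is
\[
B(T,s,\eps)=\sup\{\angle(T(Q),\beta)\ :\ \|\beta\|=s,\ P\in\cP(\beta),\ Q\in U_\eps(P)\}.
\]
The \textbf{OIBDP} $\check\eps(T,s)$ is the infimum of all $\eps$ for which there are such $\beta,P,Q$ with $T_j(Q)\beta_j\le0$ for every $j$.
\end{Def}

This is the criterion of \citet{werner21} with two changes. Outliers are added rather than substituted, and a component estimated as zero counts as having lost its sign. Note that $B(T,s,\eps)<\pi/2$ implies $\check\eps(T,s)\ge\eps$.

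Our results are expressed through the function
\[
\Psi(\sigma)=\E F(\sigma|Z|),\qquad\sigma\ge0,
\]
which is continuous and increases strictly from $1/2$ to $1$. For $0\le\eps<1/2$, define $\sigma_\eps$ by
\begin{equation}\label{sigma}
2(1-\eps)\Psi(\sigma_\eps)=1 .
\end{equation}
If $F$ is standard normal, then $\Psi(\sigma)=\frac12+\frac1\pi\arctan\sigma$ and $\sigma_\eps=\tan\frac{\pi\eps}{2(1-\eps)}$.

\section{Outliers and breakdown for arbitrary ranking estimators}\label{outsec}

\subsection{Least favorable outliers}

The lower bound is the two-point construction of \citet{huber64} and \citet{he93}.

\begin{thm}\label{lower}
Let $p\ge2$, $s>0$ and $\eps<1/2$. Every ranking functional satisfies
\[
B(T,s,\eps)\ge\arcsin\min(1,\sigma_\eps/s),
\]
and $\check\eps(T,s)\le\eps$ if $s\le\sigma_\eps$. Both statements remain true if the ideal distribution is known to be one of the $P_\beta$ with $\|\beta\|=s$.
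\end{thm}

\begin{proof}
Put $\sigma=\min(s,\sigma_\eps)$ and $\beta_\pm=(\sqrt{s^2-\sigma^2},\pm\sigma,0,\dots,0)^T$. Let $p_\pm$ be the densities of $P_{\beta_\pm}$. By Assumption~\ref{Fass}, we have $\int\max(f(y-w),f(y+w))\,dy=2F(w)$ for $w\ge0$. Hence
\[
\int\max(p_+,p_-)=2\Psi(\sigma)\le\frac1{1-\eps}.
\]
The distribution $Q$ with density proportional to $\max(p_+,p_-)$ therefore lies in both $U_\eps(P_{\beta_+})$ and $U_\eps(P_{\beta_-})$. The angle between $\beta_+$ and $\beta_-$ is $2\arcsin(\sigma/s)$, and $T(Q)$ forms at least half of this angle with one of them. If $\sigma=s$, only the second components of $\beta_\pm$ are non-zero. They have opposite signs, so $T(Q)$ is broken for one of the two.
\end{proof}

For $\sigma=\sigma_\eps>0$, the outliers added to $P_{\beta_+}$ have a density proportional to $(p_--p_+)_+$. They are not remote points, but ordinary instances of a competing ranking.

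\subsection{Why comparing two models at a time is not enough}

Suppose that any two coefficients compatible with $Q$ form an angle of at most $2R$. It does not follow that some direction is within $R$ of all of them.

\begin{ex}
The $p+1$ vertices of a regular simplex centered at the origin form pairwise angles $\arccos(-1/p)$, which tend to $\pi/2$. Nevertheless, every direction forms an obtuse angle with one of them.
\end{ex}

In high dimensions, pairwise information is thus consistent with a useless ranking as soon as the bound of Thm.~\ref{lower} exceeds $\pi/4$. The unknown transformation adds a second difficulty, since each competing model may explain the responses on its own scale. We show next that the attacker gains nothing from either possibility.

\section{The minimax bias of the hard continuous ranking problem}\label{contsec}

\subsection{Separating many models at once}

The first lemma is a Gaussian relative of the results of \citet{linhart77} on the mean width and of \citet{bezdek10} on spherical convex sets with given inradius. For our purpose, it is essential that the offsets $d_j$ may differ. The facts on Brownian motion used in the proof can be found in \citet{revuz99}.

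\begin{lem}\label{reflect}
Let $u_1,\dots,u_k$ be unit vectors and $d_1,\dots,d_k\in\R$. Suppose that $m(x)=\max_j(xu_j+d_j)$ is non-negative on $\R^p$. If $X\sim N(0,I_p)$, then $m(X)$ is stochastically at least as large as $|Z|$.
\end{lem}

\begin{proof}
Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^p$. The gradient of $m$ exists and has length one almost everywhere. By L\'evy's characterization, $W_t=\int_0^t\nabla m(X_r)\cdot dX_r$ is a standard Brownian motion on the line.

Mollifications of $m$ are smooth and convex, so the second order term in It\^o's formula is non-negative for them. They converge to $m$ uniformly, and their gradients are bounded by one and converge to $\nabla m$ almost everywhere. Passing to the limit with It\^o's isometry and using continuity in $t$, we obtain that almost surely
\[
m(X_1)-m(X_t)\ge W_1-W_t\qquad\text{for all }t\in[0,1].
\]
Since $m(X_t)\ge0$, it follows that $m(X_1)\ge\max_t(W_1-W_t)$. By time reversal and the reflection principle, this maximum is distributed as $|Z|$.
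\end{proof}

\begin{Def}
Let $v$ be a unit vector or zero. We say that $b_1,\dots,b_k$ \textbf{surround} $v$ if
\[
b_j=\alpha_jv+c_j,\qquad \alpha_j=v^Tb_j,\qquad 0\in\conv\{c_1,\dots,c_k\}.
\]
\end{Def}

\begin{lem}\label{separate}
Let $b_1,\dots,b_k$ surround $v$ with $\|c_j\|\ge\sigma>0$ for all $j$, and let $P_j\in\cP(b_j)$. Then there is a measurable partition $A_1,\dots,A_k$ of $\R^p\times\R$ with
\[
\sum_jP_j(A_j)\ge2\Psi(\sigma).
\]
\end{lem}

\begin{proof}
Let $h_j$ be the transformation belonging to $P_j$ and put $u_j=c_j/\|c_j\|$. There are probability weights $\mu_j$ with $\sum_j\mu_ju_j=0$. Since each $h_j$ is an increasing bijection, the equation
\[
\sum_j\mu_j\frac{\alpha_jt-h_j(y)}{\|c_j\|}=0
\]
has a unique solution $y(t)$, which is continuous in $t$. Define
\[
\ell_j(x)=\frac{xb_j-h_j(y(xv))}{\|c_j\|}=xu_j+\frac{\alpha_jxv-h_j(y(xv))}{\|c_j\|}.
\]
Then $\sum_j\mu_j\ell_j=0$, so $m^+=\max_j\ell_j$ and $m^-=\max_j(-\ell_j)$ are non-negative. The vector $(Xu_j)_j$ is independent of $Xv$. Conditionally on $Xv$, Lemma~\ref{reflect} therefore shows that $m^+(X)$ and $m^-(X)$ are each stochastically at least $|Z|$. In particular, both are almost surely positive.

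Let $J^\pm(x)$ be the smallest index attaining $m^\pm(x)$, and put
\begin{equation}\label{partition}
A_j=\{(x,y):y>y(xv),\ J^+(x)=j\}\cup\{(x,y):y\le y(xv),\ J^-(x)=j\}.
\end{equation}
Under $P_j$, the event $Y>y(Xv)$ equals the event $e>-\|c_j\|\ell_j(X)$. By Eq.~\eqref{envelope}, its conditional probability given $X$ is at least $F(\sigma\ell_j(X))$ where $\ell_j(X)>0$. Likewise, its complement has conditional probability at least $F(-\sigma\ell_j(X))$ where $\ell_j(X)<0$. All $P_j$ have the same $X$-marginal, so
\[
\sum_jP_j(A_j)\ge\E F(\sigma m^+(X))+\E F(\sigma m^-(X))\ge2\Psi(\sigma).\qedhere
\]
\end{proof}

\subsection{The optimal ranking functional}

Let $\cC$ be a non-empty set of non-zero coefficients, and prescribe a tolerated angle $\rho(b)\in[0,\pi/2)$ for each $b\in\cC$. Let $z(\cC,\rho)$ be the shortest vector in the closed convex hull of the points
\[
b^*=\frac{b}{\|b\|\cos\rho(b)},\qquad b\in\cC .
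\]

\begin{lem}\label{hull}
At least one of the following statements holds.

\noindent\textbf{i)} $z=z(\cC,\rho)$ is non-zero and $\angle(z,b)\le\rho(b)$ for all $b\in\cC$.

\noindent\textbf{ii)} There are $\lambda\in[0,1)$ and $b_1,\dots,b_k\in\cC$ which surround some $v$ and satisfy $\alpha_j=\lambda\|b_j\|\cos\rho(b_j)$. In particular, $\|c_j\|>\|b_j\|\sin\rho(b_j)$ for all $j$.
\end{lem}

\begin{proof}
The shortest vector satisfies $z^Tb^*\ge\|z\|^2$ for all $b\in\cC$. If $\|z\|\ge1$, this gives i). Otherwise, the convex hull of finitely many of the $b^*$ has a shortest vector $z'$ with $\lambda=\|z'\|<1$. Write $z'=\sum_jw_jb_j^*$ with positive probability weights. Then $z'^Tb_j^*\ge\lambda^2$ for each $j$, and averaging shows that equality holds. Take $v=z'/\lambda$, or $v=0$ if $\lambda=0$. This gives the formula for $\alpha_j$, and
\[
\sum_j\frac{w_jc_j}{\|b_j\|\cos\rho(b_j)}=z'-\lambda v=0 .\qedhere
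\]
\end{proof}

\begin{Def}\label{Tdef}
For $\eps<1/2$ and a distribution $Q$, let
\[
\cC_\eps(Q)=\{b\ :\ \|b\|>\sigma_\eps\text{ and }(1-\eps)P\le Q\text{ for some }P\in\cP(b)\}.
\]
We define $T_\eps(Q)$ as the shortest vector in the closed convex hull of
\[
\Big\{b\big/\sqrt{\|b\|^2-\sigma_\eps^2}\ :\ b\in\cC_\eps(Q)\Big\},
\]
and as a fixed unit vector if $\cC_\eps(Q)$ is empty.
\end{Def}

An increasing bijection of the responses does not change $\cC_\eps(Q)$. Thus $T_\eps$ uses only their ordering. It also does not depend on the signal strength.

\begin{thm}\label{main}
Let $\eps<1/2$. Then $T_\eps$ is a ranking functional, and for all $\beta$ with $\|\beta\|>\sigma_\eps$, all $P\in\cP(\beta)$ and all $Q\in U_\eps(P)$,
\[
\angle(T_\eps(Q),\beta)\le\arcsin(\sigma_\eps/\|\beta\|).
\]
Consequently, for every $p\ge2$ and every $s>\sigma_\eps$,
\[
\min_TB(T,s,\eps)=B(T_\eps,s,\eps)=\arcsin(\sigma_\eps/s).
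\]
\end{thm}

\begin{proof}
Let $\cC_\eps(Q)$ be non-empty. We have $T_\eps(Q)=z(\cC_\eps(Q),\rho)$ for $\sin\rho(b)=\sigma_\eps/\|b\|$. Suppose that case ii) of Lemma~\ref{hull} occurs. Then $\sigma=\min_j\|c_j\|$ exceeds $\sigma_\eps$. Choose $P_j\in\cP(b_j)$ with $(1-\eps)P_j\le Q$. The partition of Lemma~\ref{separate} yields
\[
1=\sum_jQ(A_j)\ge(1-\eps)\sum_jP_j(A_j)\ge2(1-\eps)\Psi(\sigma)>1,
\]
which is impossible. So case i) holds. The first claim follows because $\beta\in\cC_\eps(Q)$, and the second follows from Thm.~\ref{lower}.
\end{proof}

\begin{cor}\label{bdp}
For all $p\ge2$ and $s>0$,
\[
\sup_T\check\eps(T,s)=1-\frac1{2\Psi(s)}.
\]
If $F$ is standard normal, this equals $\tau/(1+\tau)$, where $\tau=\frac2\pi\arctan s$ is Kendall's correlation of $X\beta$ and $Y$ under $P_\beta$ with $\|\beta\|=s$.
\end{cor}

\begin{proof}
By Eq.~\eqref{sigma}, $\sigma_\eps<s$ holds exactly for $\eps<1-1/(2\Psi(s))$. Apply Thm.~\ref{main} to these $\eps$ and Thm.~\ref{lower} to the endpoint. In the normal case, $2\Psi(s)=1+\tau$.
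\end{proof}

\begin{ex}
For normal errors and $s=1$, the minimax fraction of misranked pairs is about $0.056$ at $\eps=0.1$ and $0.136$ at $\eps=0.2$. It tends to $1/2$ as $\eps$ approaches the optimal OIBDP, which is $1/3$ here. None of these numbers depends on $p\ge2$.
\end{ex}

\begin{rem}[Heavy-tailed regressors]
Thms.~\ref{lower} and~\ref{main} and Cor.~\ref{bdp} also hold if $X$ is a standard normal vector multiplied by an independent $S>0$ with known distribution, as for multivariate $t$-regressors. One sets $\Psi(\sigma)=\E F(\sigma S|Z|)$ and additionally conditions on $S$ when applying Lemma~\ref{reflect}.
\end{rem}

\subsection{Finite samples}\label{samplesec}

An \textbf{$\eps$-contaminated sample} of size $n$ from $P$ consists of $n_0\ge(1-\eps)n$ i.i.d.\ clean instances and $n-n_0$ outliers, in arbitrary order. The outliers may be chosen after inspecting the clean instances. An empirical distribution dominates no multiple of an ideal one, so we test the inequality in Def.~\ref{Tdef} only on a class of simple sets.

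Fix a tolerance $\delta>0$ with $\eps+\delta<1/2$ and put
\[
\sigma=\sigma_{\eps+\delta},\qquad\eta=\delta/13,\qquad k=\lceil\eta^{-3}\rceil,\qquad N=\lceil2\eta^{-3/2}/\delta\rceil+2,\qquad\zeta=\eta/k .
\]
Let $\cA$ consist of the unions of at most $2N$ sets $S\times I$, where $I$ is a half-line and $S\subset\R^p$ is an intersection of at most $k+1$ open or closed halfspaces. Call $b$ \textbf{admissible} for a finite signed measure $Q$ if $\|b\|>\sigma$ and some $P\in\cP(b)$ satisfies
\begin{equation}\label{admissible}
(1-\eps)P(A)\le Q(A)+\zeta\qquad\text{for all }A\in\cA .
\end{equation}
Let $T_{\eps,\delta}(Q)=z(\cC,\rho)$, where $\cC$ is the set of admissible coefficients and
\begin{equation}\label{rho}
\rho(b)=\arcsin\max(\sigma_{\eps+\delta}/\|b\|,\ \delta).
\end{equation}
For empty $\cC$, we again use a fixed unit vector. This functional is also invariant under increasing bijections of the responses.

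\begin{lem}\label{stable}
Let $Q$ be a finite signed measure with $Q(\R^p\times\R)\le1+\eta$. Then $\angle(T_{\eps,\delta}(Q),b)\le\rho(b)$ for every admissible $b$.
\end{lem}

\begin{proof}
We have to exclude case ii) of Lemma~\ref{hull}. It would provide admissible $b_j$ surrounding some $v$ with $\|c_j\|\ge\sigma$ and $|\alpha_j|\le\|c_j\|/\delta$. Let $P_j$ and $h_j$ be the corresponding distributions and transformations, and put $u_j=c_j/\|c_j\|$.

We first reduce the number of models by Maurey's sampling argument \citep{pisier81}. Draw $k$ indices independently according to weights under which $u_j$ has mean zero. The average $\bar u$ of the drawn vectors satisfies $\E\|\bar u\|^2=1/k$. After relabelling, with repetitions allowed, we thus have $k$ models with $\|\bar u\|\le\eta^{3/2}$. Put $\lambda_j=\|u_j-\bar u\|\ge1-\eta$ and $u_j'=(u_j-\bar u)/\lambda_j$. These unit vectors are orthogonal to $v$, and $\sum_j\lambda_ju_j'=0$.

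Next, divide $[-\eta^{-1/2},\eta^{-1/2}]$ into $N-2$ intervals of length at most $\delta\eta$, and add the two remaining half-lines. Fix a point in each of these $N$ sets, and let $t(x)$ be the point of the set containing $xv$. By Chebyshev's inequality, the event
\[
E=\{|X\bar u|\le\eta,\ |Xv-t(X)|\le\delta\eta\}
\]
has probability at least $1-2\eta$. Let $y(t)$ solve $\sum_j(\alpha_jt-h_j(y))/\|c_j\|=0$, and set
\[
\ell_j(x)=xu_j'+\frac{\alpha_jt(x)-h_j(y(t(x)))}{\lambda_j\|c_j\|}.
\]
Then $\sum_j\lambda_j\ell_j=0$. As in Lemma~\ref{separate}, both $m^\pm(X)=\max_j(\pm\ell_j(X))$ are stochastically at least $|Z|$. Define $A_j$ by Eq.~\eqref{partition} with the threshold $y(t(x))$. On each of the $N$ slabs, the threshold is constant and all $\ell_j$ are affine. Hence $A_j\in\cA$.

We have
\[
\frac{Xb_j-h_j(y(t(X)))}{\|c_j\|}=\lambda_j\ell_j(X)+X\bar u+\frac{\alpha_j(Xv-t(X))}{\|c_j\|},
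\]
and on $E$ the last two terms together have absolute value at most $2\eta$. With the non-decreasing function $G(r)=F(\sigma r)I(r>0)$, Eq.~\eqref{envelope} gives
\[
\sum_jP_j(A_j)\ge\sum_\pm\E\,G\big((1-\eta)m^\pm(X)-2\eta\big)-4\eta\ge2\,\E\,G\big((1-\eta)|Z|-2\eta\big)-4\eta .
\]
The function $G$ is a mixture of indicators $I(r>a)$ with $a\ge0$. For these $a$, with the standard normal density $\varphi$,
\[
P\Big(a<|Z|\le\frac{a+2\eta}{1-\eta}\Big)\le2\varphi(a)\frac{(a+2)\eta}{1-\eta}\le3\eta .
\]
Therefore $\sum_jP_j(A_j)\ge2\Psi(\sigma)-10\eta$. Summing Eq.~\eqref{admissible} over the partition, we arrive at
\[
1+2\eta\ge2(1-\eps)\Psi(\sigma)-10\eta=\frac{1-\eps}{1-\eps-\delta}-10\eta\ge1+3\eta,
\]
a contradiction.
\end{proof}

\begin{thm}\label{sample}
There is an absolute constant $C$ with the following property. Let $\eps+\delta<1/2$, $\|\beta\|>\sigma_{\eps+\delta}$, $P\in\cP(\beta)$, $\kappa\in(0,1)$ and
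\[
n\ge C\delta^{-14}\big(p+\log(1/\kappa)\big).
\]
Let $Q_n$ be the empirical distribution of an $\eps$-contaminated sample from $P$. With probability at least $1-\kappa$, simultaneously for all choices of the outliers, $\hat\beta=T_{\eps,\delta}(Q_n)$ satisfies
\begin{equation}\label{samplebound}
\angle(\hat\beta,\beta)\le\arcsin\max(\sigma_{\eps+\delta}/\|\beta\|,\ \delta).
\end{equation}
\end{thm}

\begin{proof}
The class $\cA$ has VC dimension $V=O(pNk\log(Nk))=O(p\delta^{-6})$ \citep{blumer89}. Let $P_{n_0}$ be the empirical distribution of the clean instances. With probability at least $1-\kappa$,
\[
\sup_{A\in\cA}|P_{n_0}(A)-P(A)|\le C'\sqrt{(V+\log(1/\kappa))/n_0}
\]
for an absolute constant $C'$ \citep[Ch.~3--4]{devroye01}. Since $\zeta$ is of order $\delta^4$ and $n_0\ge n/2$, the right hand side is at most $\zeta$ for large $C$. As $(1-\eps)P_{n_0}\le Q_n$, the coefficient $\beta$ is then admissible, and Lemma~\ref{stable} applies.
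\end{proof}

If $p=o(n)$, we can let $\delta$ tend to zero slowly, and the bound converges to $\arcsin(\sigma_\eps/s)$ for fixed $\|\beta\|=s>\sigma_\eps$. This limit cannot be improved for $p\ge2$. Indeed, apply the construction of Thm.~\ref{lower} at a level $\eps'<\eps$. With probability tending to one, an i.i.d.\ sample from $Q$ is an $\eps$-contaminated sample under each of the two explanations. For one of them, any estimator errs by at least $\arcsin(\sigma_{\eps'}/s)$ with probability at least $1/2$.

\begin{thm}\label{algo}
Fix $F$, $\eps$ and $\delta>0$ with $\eps+\delta<1/2$. There are a constant $C=C(\delta)$ and an algorithm with the following property. Given an $\eps$-contaminated sample of size $n\ge Cp^C$ from any $P\in\cP(\beta)$ with $\|\beta\|>\sigma_{\eps+\delta}$, its output satisfies Eq.~\eqref{samplebound} with probability at least $1-\delta$. It uses only the regressors and the ranks of the responses, and performs a number of real arithmetic operations and symmetric eigendecompositions that is polynomial in $n$.
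\end{thm}

The proof is given in the Appendix. The algorithm contains a finite table that depends on $F$, $\eps$ and $\delta$ only. We do not bound the cost of preparing this table.

\section{Hard binary and hard $d$-partite ranking problems}\label{dsec}

Now let the responses take $d\ge2$ ordered values. Given thresholds $\theta_1<\dots<\theta_{d-1}$, let $P^\theta_\beta$ be the distribution of $(X,Y)$ for
\[
Y=1+\sum_{l=1}^{d-1}I(X\beta+e>\theta_l),
\]
where $X\sim N(0,I_p)$ and $e\sim F$ are independent. This includes ordered logit and probit models. With $d=2$ and a high threshold, it describes data in which only membership in the top of the list is recorded. In this section, $F$, the thresholds and $s=\|\beta\|>0$ are known, and the maximum bias and the OIBDP refer to this family.

Let $\theta(a)$ be a threshold closest to $a$. For $R\in[0,\pi/2]$, put $a=sZ'\cos R$ and $w=s|Z|\sin R$ with independent standard normal $Z,Z'$, and define
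\[
\Lambda(R)=\E\big[F(a+w-\theta(a))-F(a-w-\theta(a))\big].
\]
By Assumption~\ref{Fass}, $\theta(a)$ maximizes the bracket among all thresholds, whatever the value of $w$. In particular, $\Lambda$ is continuous, and we can set
\[
R_\eps=\max\{R\in[0,\pi/2]\ :\ \Lambda(R)\le\eps/(1-\eps)\}.
\]

\begin{thm}
Let $p\ge2$. In the model above, the supremum of the OIBDP over all ranking functionals is $\Lambda(\pi/2)/(1+\Lambda(\pi/2))$. For every smaller $\eps$, the minimax bias equals $R_\eps$.
\end{thm}

\begin{proof}
Let $\beta_\pm=s(\cos R,\pm\sin R,0,\dots,0)^T$. Given $X$, the difference of the two latent densities changes its sign at most once, and so does the difference of the class probabilities. Their total variation distance is therefore attained at a threshold. This shows that $\Lambda(R)$ is the total variation distance of $P^\theta_{\beta_+}$ and $P^\theta_{\beta_-}$. The pointwise maximum of their densities has mass $1+\Lambda(R)$. As in Thm.~\ref{lower}, every functional has maximum bias at least $R_\eps$ and breaks down if $R_\eps=\pi/2$. The latter is equivalent to $\eps\ge\Lambda(\pi/2)/(1+\Lambda(\pi/2))$.

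Let $R_\eps<\pi/2$. Apply Lemma~\ref{hull} to $\cC=\{b:\|b\|=s,\ (1-\eps)P^\theta_b\le Q\}$ and $\rho\equiv R_\eps$. In case ii), we have $b_j=s(v\cos R+u_j\sin R)$ with a common $R\in(R_\eps,\pi/2]$ and unit vectors $u_j\perp v$ whose convex hull contains zero. Put $a(x)=s\,xv\cos R$. Assign $(x,y)$ to an index maximizing $xu_j$ if the class $y$ lies above $\theta(a(x))$, and to an index minimizing $xu_j$ otherwise. With $m^\pm=\max_j(\pm Xu_j)$ and $a=a(X)$, the resulting partition satisfies
\[
\sum_jP^\theta_{b_j}(A_j)=\E F(a+sm^+\sin R-\theta(a))+1-\E F(a-sm^-\sin R-\theta(a)).
\]
Since $m^\pm$ is independent of $a$, Lemma~\ref{reflect} bounds this from below by $1+\Lambda(R)>1/(1-\eps)$. This contradicts $\sum_jQ(A_j)=1$. Hence $z(\cC,\rho)$ has maximum bias at most $R_\eps$.
\end{proof}

If one threshold is zero, then $1+\Lambda(\pi/2)=2\Psi(s)$. The optimal OIBDP is then the same as in Cor.~\ref{bdp}, even for binary responses.

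\section{Discussion}\label{discsec}

\subsection{The hard ranking loss}

Bounding the pairwise loss is not enough to reach the optimum. Let $p\ge2$, let $F$ be normal and $\beta=(s,0,\dots,0)^T$, and minimize the hard ranking risk $Q^{\otimes2}((Y-Y')(X-X')b<0)$ over unit vectors $b$. Under $P_\beta$, this risk is a continuous function of $b_1$ which is at least $(1-\tau)/2$ and equals $1/2$ at $b_1=0$.

Add outliers $X=(-MU,0,\dots,0)$, $Y=MU$, with $U$ uniform on $[1,2]$. Let first $M\to\infty$ and then $c\downarrow0$. The contaminated risk at $b_1=-c$ tends to $(1-\eps)^2/2$. For $0<b_1<c$, all pairs of outliers are misranked, which adds at least $\eps^2$. For $b_1\ge c$, all pairs containing an outlier are misranked in the limit, so the risk is at least $1-(1-\eps)^2(1+\tau)/2$. Thus no minimizer has $b_1>0$ once
\[
\eps>1-(1+\tau/2)^{-1/2}.
\]
At $\tau=1/2$, this level is about $0.106$, while the optimum is $1/3$. For weak signals, it is about a quarter of the optimum.

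\subsection{The plug-in approach}

Suppose that $h$ is known, say $h(y)=y$. Let $\tilde T(Q)$ be the center of the smallest ball containing all coefficients that are compatible with $Q$ under this transformation. This ball has radius at most $\sigma_\eps$. Otherwise, finitely many compatible $b_j$ would lie at a common distance $\sigma>\sigma_\eps$ from a point $b_0$ of their convex hull. After replacing $Y$ by $Y-Xb_0$, Lemma~\ref{separate} with $v=0$ would give the same contradiction as in Thm.~\ref{main}.

Hence $\|\tilde T(Q)-\beta\|\le\sigma_\eps$, which is the exact minimax bias of this regression problem by the construction in Thm.~\ref{lower}. For $\|\beta\|>\sigma_\eps$, the resulting ranking errs by an angle of at most $\arcsin(\sigma_\eps/\|\beta\|)$. The plug-in approach suggested by \citet{werner21} is thus optimal with this regression functional. It needs the correct transformation, however, and its maximum bias is no smaller than that of $T_\eps$.

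\subsection{Limits of the results}

The functional $T_\eps$ uses the level $\eps$, the tail bound $F$ and the distribution of the clean regressors. A known covariance matrix can be removed by standardization, but we make no claim for an unknown one. Our sample results cover outliers that are added adaptively, and therefore also the replacement of instances whose indices are chosen independently of the data. They do not cover an attacker who inspects the sample before deciding which clean instances to delete, as in the replacement BDP of \citet{werner21}. Finally, the dependence on $\delta$ in Thms.~\ref{sample} and~\ref{algo} is far from practical.

\section{Outlook: Multivariate location}\label{locsec}

Testing all compatible models at once is useful beyond ranking. Without unknown offsets, Lemma~\ref{reflect} can be replaced by the decomposition into cones used by \citet{linhart77} and \citet{bezdek10}. This extends Huber's theorem on the median to spherical models in every dimension.

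\begin{thm}
There is a map $T$ from distributions on $\R^p$ to $\R^p$ with the following property. Let $P$ have a density $g(\|x-\mu\|)$ with non-increasing $g$, and let $F_g$ be the distribution function of one coordinate of $X-\mu$. For all $\eps<1/2$ and all $Q\in U_\eps(P)$,
\[
\|T(Q)-\mu\|\le r(g,\eps):=F_g^{-1}\Big(\frac1{2(1-\eps)}\Big).
\]
No map has a smaller bound uniformly in $\mu$ and $Q$, even if it is given $g$ and $\eps$.
\end{thm}

\begin{proof}
For two centers at distance $2r$, the pointwise maximum of the densities has mass $2F_g(r)$. This gives the lower bound as in Thm.~\ref{lower}.

For the upper bound, consider the closed balls with center $\mu$ and radius $r(g,\eps)$ for all triples $(\mu,g,\eps)$ compatible with $Q$. We take $T(Q)$ in their intersection. By compactness, it suffices that finitely many of them always intersect. If they do not, then $\max_j(\|x-\mu_j\|-r_j)$ has a positive minimum, which we may assume to be attained at $x=0$. Keep the indices attaining the maximum there, one for each direction $u_j=\mu_j/\|\mu_j\|$. Then $\|\mu_j\|>r_j$ and $0\in\conv\{u_j\}$.

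The convex cones $V_j=\{x:xu_j>xu_i\text{ for all }i\ne j\}$ are disjoint, and their solid angles $\pi_j>0$ sum to one. Each $V_j$ contains $u_j$ and lies in $\{xu_j\ge0\}$. On a sphere around the origin, every meridian starting in direction $u_j$ therefore meets $V_j$ in an initial arc of angle at most $\pi/2$. The density of the $j$-th model $P_j$ is a non-increasing function of the polar angle. Its average over the part of the sphere in $V_j$ is thus at least its average over the hemisphere. Integrating over the radius gives
\[
Q(V_j)\ge(1-\eps_j)P_j(V_j)\ge2\pi_j(1-\eps_j)F_{g_j}(\|\mu_j\|)>\pi_j,
\]
because $F_{g_j}$ is strictly increasing at $r_j$. Summing over $j$ yields a contradiction.
\end{proof}

\section{Conclusion}

For linear transformation models with normal regressors and a given bound on the error tails, we have determined how much of the ordering can be saved at each level of convex contamination. The answer does not depend on the dimension $p\ge2$, and it is attained without knowing the transformation or the signal strength. It also gives the exact effect of noise on the best possible OIBDP, which is $\tau/(1+\tau)$ for normal errors.

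It remains open whether a single rank-based functional can be minimax for all $\eps$ and $F$ at once, as the location functional of Sec.~\ref{locsec} is. We also do not know the exact bias under adaptive replacement or with an unknown covariance matrix.

\appendix

\section{The polynomial-time algorithm}

We reduce the data to a signed measure in bounded dimension and apply Lemma~\ref{stable}. The reduction combines the polynomial filtering of \citet{dks18} and \citet{klivans25} with the influential subspace of \citet{dkktz21}. Let $\gamma$ be the standard normal distribution and $\Pi_D$ the space of polynomials of degree at most $D$. We write $\nu(g)=\int g\,d\nu$, and $\|\cdot\|_2$ for the norm of $L^2(\gamma)$.

\begin{lem}\label{moments}
For all $K,\omega>0$ and $M\in\mathbb N$, there is a degree $D$ such that the following holds in every dimension. Let $\nu$ be a measure of mass at most one with $\nu(g^2)\le K\|g\|_2^2$ for all $g\in\Pi_D$. Define $q\in\Pi_D$ by $\gamma(qg)=\nu(g)$ for all $g\in\Pi_D$. Then $\|q\|_2^2\le K$, and
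\[
\Big|\nu(S)-\int_Sq\,d\gamma\Big|\le\omega
\]
for every Boolean combination $S$ of $M$ halfspaces.
\end{lem}

\begin{proof}
The first claim follows from $\|q\|_2^2=\nu(q)\le\nu(q^2)^{1/2}\le\sqrt K\|q\|_2$.

Suppose that the second claim fails for some $(\nu_D,q_D,S_D)$ with $D\to\infty$. Project onto the span of the $M$ normal vectors and replace $q_D$ by its conditional expectation. This preserves all stated relations, so we may assume that the dimension is fixed. The moments of each order are eventually bounded. Along a subsequence, $\nu_D$ therefore converges weakly and with all moments to some $\nu$, and $q_D$ converges weakly in $L^2(\gamma)$ to some $q$. We may also assume that the Boolean formula is constant and that the unit normals and thresholds converge, the latter in $[-\infty,\infty]$. Let $S$ be the limiting set.

For all polynomials, $\nu(g^2)\le K\|g\|_2^2$ and $\nu(g)=\gamma(qg)$. In particular, $\nu+\gamma$ has exponential moments, so polynomials are dense in $L^2(\nu+\gamma)$. The identity then extends to indicator functions, which means that $d\nu=q\,d\gamma$. Hyperplanes are thus $\nu$-null, and $\nu_D(S_D)\to\nu(S)$. The indicators of $S_D$ converge in $L^2(\gamma)$, so also $\int_{S_D}q_D\,d\gamma\to\int_Sq\,d\gamma=\nu(S)$. This is a contradiction.
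\end{proof}

\begin{proof}[Proof of Thm.~\ref{algo}]
We use the constants of Sec.~\ref{samplesec}. A set in $\cA$ involves at most $2N$ thresholds for $y$ and at most $M=2N(k+1)$ halfspaces for $x$. Put
\[
L=2\lceil12N/\zeta\rceil+1,\qquad K=12/\zeta,\qquad\omega=\zeta/(6L),
\]
and take $D$ from Lemma~\ref{moments}. All these numbers depend on $\delta$ only. For $n\ge Cp^C$, with probability at least $1-\delta$,
\begin{equation}\label{event}
\sup_{A\in\cA}|P_{n_0}(A)-P(A)|\le\zeta/6,\qquad P_{n_0}(g^2)\le2\|g\|_2^2\quad\text{for all }g\in\Pi_D .
\end{equation}
The first part follows as in Thm.~\ref{sample}. For the second, the empirical Gram matrix of the orthonormal Hermite basis has at most $(p+1)^{2D}$ entries, each of variance $O_D(1/n_0)$. Markov's inequality bounds its Frobenius distance from the identity by one. We work on the event~\eqref{event}. The clean part of the sample then satisfies Eq.~\eqref{admissible} with error $\zeta/6$, and each of the next five steps adds at most $\zeta/6$.

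\textbf{1. Binning.} Scanning the responses from below, choose at most $12N/\zeta$ cut points such that each remaining open interval contains a fraction of at most $\zeta/(12N)$ of the sample. Move all responses in such an interval to one of its points. Membership in $A\in\cA$ can change only in the at most $2N$ intervals containing a threshold of $A$, so the error is at most $\zeta/6$. After applying an increasing bijection to both the sample and $P$, the responses lie in $\{1,\dots,L\}$.

\textbf{2. Filtering.} Start with weights $w_i=1$. While some $g\in\Pi_D$ with $\|g\|_2=1$ has $\frac1n\sum_iw_ig(X_i)^2>K$, which is an eigenvalue problem, multiply each positive $w_i$ by
\[
1-g(X_i)^2\big/\max_{j:w_j>0}g(X_j)^2 .
\]
Every round sets a further weight to zero, so there are at most $n$ rounds. By Eq.~\eqref{event}, a fraction of at most $2/K$ of the weight removed in a round belongs to clean instances. The clean mass lost in total is therefore at most $2/K=\zeta/6$.

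\textbf{3. Polynomial densities.} Let $\nu_l=\frac1n\sum_{i:Y_i=l}w_i\delta_{X_i}$, with Dirac measures $\delta_{X_i}$. Replace $\nu_l$ by $q_l\,d\gamma$ from Lemma~\ref{moments}. The error on $\cA$ is at most $L\omega=\zeta/6$.

\textbf{4. Projection.} The matrix $\Gamma=\sum_l\gamma(\nabla q_l\nabla q_l^T)$ has trace at most $LDK$, by the Hermite expansion. Let $V$ be the span of its eigenvectors with eigenvalue above $\omega^2/M$. Then $\dim V\le LDKM/\omega^2$. Replace $q_l$ by $\bar q_l=\E[q_l(X)\mid X_V]$, where the subscript denotes orthogonal projection. Let $S$ be determined by $M$ halfspaces whose normals span $W$. The orthogonal complement of $V$ in $V+W$ has an orthonormal basis $(a_i)$ with at most $M$ elements. The Gaussian Poincar\'e inequality and Jensen's inequality give
\[
\Big|\int_S(q_l-\bar q_l)\,d\gamma\Big|^2\le\big\|\E[q_l(X)\mid X_{V+W}]-\bar q_l\big\|_2^2\le\sum_ia_i^T\Gamma a_i\le\omega^2 .
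\]
The error on $\cA$ is again at most $L\omega$.

\textbf{5. Rounding.} In orthonormal coordinates of $V$, round the Hermite coefficients of each $\bar q_l$ to a fixed finite grid, with error at most $\omega$ in $L^2(\gamma)$. This is possible because the dimension, the degree and the norm are bounded. Call the results $\tilde q_l$.

Define $\tilde Q(S\times\{l\})=\int_S\tilde q_l\,d\gamma$. Steps 3 and 4 preserve the total mass, so $\tilde Q(\R^p\times\R)\le1+\zeta/6\le1+\eta$. We have shown that $\beta$ is admissible for $\tilde Q$.

If $V\ne\R^p$, choose a unit vector $a\perp V$, and otherwise let $a=0$. Put $V'=V+\R a$ and $\beta_\pm=\beta_V\pm\|\beta-\beta_V\|a$. Both $\tilde Q$ and $\cA$ are invariant under orthogonal maps that fix $V$ pointwise, so $\beta_+$ and $\beta_-$ are admissible as well. They remain admissible for the marginal $\tilde Q'$ of $\tilde Q$ on $V'\times\R$, since Eq.~\eqref{envelope} is preserved when conditioning only on $X_{V'}$. By Lemma~\ref{stable}, applied in $V'$, the unit vector $z$ in the direction of $T_{\eps,\delta}(\tilde Q')$ satisfies $z^T\beta_\pm\ge\|\beta\|\cos\rho(\beta)$ with $\rho$ from Eq.~\eqref{rho}. Averaging the two inequalities gives
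\[
z_V^T\beta\ge\|\beta\|\cos\rho(\beta)>0 .
\]
Since $\|z_V\|\le1$, the output $\hat\beta=z_V$ satisfies Eq.~\eqref{samplebound}.

In coordinates of $V'$, the measure $\tilde Q'$ ranges over a finite set that depends on neither $p$ nor $n$. The vector $z$ can therefore be read from a fixed table. All other steps need polynomially many operations, because $\dim\Pi_D\le(p+1)^D\le n$ for large $C$.
\end{proof}

\end{document}
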